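# Cutting Corners: A First-Principles Hardness Proof for Reviewer Assignment with an Adversary-Specified Uncertainty Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reviewer Assignment under Uncertainty (RAU) asks for an assignment with the best worst-case welfare over a set of possible affinity matrices. Cousins, Payan, and Zick proved that RAU is NP-hard for convex uncertainty sets, even when a polynomial-time adversary can find a worst-case matrix. We prove this directly from the definition of NP, specifying the uncertainty set by its adversary. The proof uses two reviewers and one parity bit. It relies on no earlier hardness result, not even the Cook–Levin theorem. We also cover sets given as convex hulls of listed matrices, using Cook–Levin and a known encoding of satisfiability.

**Keywords:** Peer Review · Robust Optimization · Computational Complexity

## 1 Introduction

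Conferences match reviewers to papers using affinity scores, which are only estimates of how well each reviewer will perform. Cousins, Payan, and Zick [5] propose replacing the estimated score matrix by an *uncertainty set* and choosing the assignment whose worst-case welfare over that set is largest. They call this problem RAU. Their approximation algorithm repeatedly consults an *adversary*, a subroutine that returns the least favorable matrix for a given, possibly fractional, assignment.

Their hardness theorem [5, Theorem 10; Theorem 1 in the accompanying slides] explains why they settle for approximation: RAU remains NP-hard when the set is convex and its adversary runs in polynomial time. The proof reduces from egalitarian reviewer assignment, whose hardness rests on further reductions and ultimately on the Cook–Levin theorem [4, 12]. We show that this whole chain can be removed.

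### 1.1 Our Contributions

With two reviewers, assignments are the corners of a cube. To each corner we attach an affinity matrix under which that assignment, and no other, has zero welfare. We withhold from the adversary the matrices attached to the certificates of an NP problem. An assignment then has positive worst-case welfare exactly when it is a certificate. A parity bit ensures that no two withheld corners are adjacent. Hence, if the adversary's favorite corner is missing, it only needs to move to the best neighbor.

This proves the hardness theorem with the set specified by its adversary (Theorem 1). The proof consists of two identities and cites nothing. The adversary is exact on every rational input, including fractional assignments.

The hardness statement in [5] does not prescribe an encoding of the set, but its reduction builds the set explicitly. To retain that additional information, we also prove hardness for convex hulls of listed 0/1 matrices (Theorem 2). That proof uses Cook–Levin and an encoding from [7], and we claim no new idea in it.

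Section 4 gives extensions, including an unconditional exponential lower bound for algorithms that treat the adversary as a black box. Their proofs are in the appendix and are not needed for the two theorems.

### 1.2 Related Work

The original proof imports the hardness of egalitarian reviewer assignment [8, 14]. Shorter routes follow from work on finite scenario sets, since taking a convex hull does not change a worst-case linear objective [2]. There are reductions from Partition [9] and from Hitting Set or Set Cover [3, 10]. The most direct one we know comes from temporal voting, where Elkind, Neoh, and Teh [7, Theorem 3.3] reduce from 3-SAT by an argument related to that of Deltl, Fluschnik, and Bredereck [6].

Each of these routes adds a short final step to an NP-completeness theorem. Our proof of Theorem 1 is comparable in length to such a final step, but it is the entire argument. This is the sense in which it is simpler: it never encodes a computation by a formula, a graph, or a list of numbers.

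The geometric ingredients are known. Cubes with pairwise nonadjacent corners removed are the *cropped cubes* of Lee [11]. The closest argument we know is by Angulo, Ahmed, Dey, and Kaibel [1, Theorem 18]. In a hardness proof for a different problem, they place Hamiltonian cycles among the vertices of a polytope over which one can optimize by verifying a single candidate. Our adversary's rule of rounding and then flipping the cheapest bit is Wagner's rule for decoding a parity-check code [13]. Our contribution is to combine these ideas with an arbitrary NP verifier to obtain hardness of the maximin problem.

## 2 Reviewer Assignment under Uncertainty

We use the model of [5]. A venue has a set $P$ of $n$ papers and a set $R$ of $m$ reviewers. A matrix $A\in\{0,1\}^{n\times m}$ is a valid assignment if each paper $p$ receives exactly $k_p$ reviewers, each reviewer $r$ receives at most $u_r$ papers, and no conflicted pair is used. Let $\mathcal A$ be the set of valid assignments. Given a nonempty uncertainty set $\mathcal S\subseteq[0,1]^{n\times m}$, RAU asks for an assignment attaining

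$$
\mathrm{OPT}\doteq\max_{A\in\mathcal A}\ \inf_{S\in\mathcal S}\mathrm W(A,S),
\qquad\text{where}\qquad
\mathrm W(A,S)\doteq\frac1n\sum_{p\in P}\sum_{r\in R}A_{p,r}S_{p,r}.
$$

An *adversary* for $\mathcal S$ is a program that takes a rational $n\times m$ matrix $A$ and returns a minimizer of $\mathrm W(A,\cdot)$ over $\mathcal S$. It is *polynomial-time* if its running time is polynomial in the lengths of the instance and of $A$. A compact convex set is determined by its adversary, so an instance may specify the set by giving this program.

We prove that deciding whether $\mathrm{OPT}>0$ is NP-hard. Finding an optimal assignment is then NP-hard as well, since one adversary call evaluates that assignment.

All our sets are convex hulls of finitely many matrices. As $\mathrm W(A,\cdot)$ is linear, its minimum over such a hull is attained at one of these matrices.

The *two-reviewer venue* has $P=\{1,\dots,n\}$, $R=\{0,1\}$, $k_p=1$, $u_r=n$, and no conflicts. Its valid assignments are the matrices $A^x$ for $x\in\{0,1\}^n$, where $A^x$ gives paper $p$ to reviewer $x_p$.

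## 3 Hardness of RAU

### 3.1 Uncertainty Sets from Verifiers

**Theorem 1 (Hardness of RAU).** *RAU is NP-hard over convex uncertainty sets specified by polynomial-time adversaries. Already in the two-reviewer venue, it is NP-hard to distinguish $\mathrm{OPT}=1/n$ from $\mathrm{OPT}=0$.*

*Proof.* Let $L\in\mathrm{NP}$. By definition, there are a polynomial $q$ and a polynomial-time verifier $V$ such that $w\in L$ if and only if $V(w,z)$ accepts for some $z\in\{0,1\}^{q(|w|)}$. Given $w$, put $n=q(|w|)+1$. Let $X\subseteq\{0,1\}^n$ consist of the accepted strings $z$, each extended by one bit to make its number of ones even. Flipping any one bit of a member of $X$ gives a nonmember.

For $y\in\{0,1\}^n$, let $S^y$ be the $n\times 2$ matrix with $S^y_{p,r}=1$ if $r\ne y_p$ and $S^y_{p,r}=0$ otherwise. Take the two-reviewer venue with the nonempty convex set

$$
\mathcal S_X\doteq\operatorname{conv}\{S^y : y\notin X\}.
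$$

*Welfare.* The number $n\mathrm W(A^x,S^y)$ is the Hamming distance $d(x,y)$, so

$$
\min_{S\in\mathcal S_X}\mathrm W(A^x,S)=\frac1n\min_{y\notin X}d(x,y)=
\begin{cases}1/n&\text{if }x\in X,\\ 0&\text{if }x\notin X.\end{cases}
\tag{1}
$$

Thus $\mathrm{OPT}=1/n$ if $w\in L$, and $\mathrm{OPT}=0$ otherwise.

*Adversary.* Given a rational matrix $A$, let $x_p$ index the larger entry of row $p$, taking $x_p=0$ in a tie. Put $g_p=|A_{p,0}-A_{p,1}|$. For every $y$,

$$
n\mathrm W(A,S^y)=\sum_p A_{p,1-y_p}=n\mathrm W(A,S^x)+\sum_{p:\,y_p\ne x_p}g_p.
\tag{2}
$$

Test whether $x\in X$, using a parity check and one run of $V$. If $x\notin X$, return $S^x$, which is optimal by (2). If $x\in X$, flip a bit of $x$ with smallest $g_p$ to obtain $x'\notin X$, and return $S^{x'}$. This is optimal by (2), because every $y\notin X$ differs from $x$ in at least one bit.

The reduction outputs the venue and this polynomial-time program, with $V$ and $w$ built in. Writing them down takes polynomial time. ∎

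The reduction never lists $X$ or the vertices of $\mathcal S_X$. If the instance is padded to the length of $V$'s time bound, a single polynomial bounds the adversary's running time for all languages $L$.

### 3.2 Uncertainty Sets from Lists

The matrix $S^y$ rules out a single assignment. To obtain a short list of matrices, we let each one rule out all assignments that falsify a clause. This is the encoding of [7, Theorem 3.3], with scenarios in place of voters. We use the Cook–Levin theorem in its usual form: satisfiability of formulas in conjunctive normal form is NP-hard.

**Theorem 2 (Hardness for Listed Scenarios).** *In the two-reviewer venue, deciding whether $\mathrm{OPT}>0$ is NP-hard when $\mathcal S$ is given as the convex hull of a list of 0/1 matrices. Such sets have polynomial-time adversaries.*

*Proof.* Take a formula on $n\ge1$ variables with at least one clause. For each clause $C$, put $S^C_{p,r}=1$ if setting variable $p$ to $r$ makes a literal of $C$ true, and $S^C_{p,r}=0$ otherwise. Let $\mathcal S$ be the convex hull of these matrices. Then $\mathrm W(A^x,S^C)>0$ exactly when $x$ satisfies $C$. Hence $\mathrm{OPT}=\max_x\min_C\mathrm W(A^x,S^C)$ is positive exactly when the formula is satisfiable. The adversary scans the list. ∎

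Conversely, every 0/1 matrix with two columns describes a clause, possibly empty or tautological. Theorem 2 is therefore the Cook–Levin theorem in different notation, and any proof of it also proves Cook–Levin. Theorem 1 shows that this work is needed only for the list encoding.

## 4 Extensions

Both reductions separate zero welfare from positive welfare, so they also exclude multiplicative guarantees.

**Corollary 3 (Inapproximability).** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always attains a positive fraction of $\mathrm{OPT}$ on the instances of Theorem 1, or on those of Theorem 2. This holds even if the fraction may depend on the instance.*

Hardness does not depend on heavy reviewer loads, or on each paper needing only one review.

**Proposition 4 (Uniform Demands and Loads).** *Fix integers $k,u\ge1$. Under either encoding of Section 3, RAU remains NP-hard when $k_p=k$ for all papers, $u_r=u$ for all reviewers, and there are no conflicts. Here the number of reviewers is part of the input.*

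The sets of Theorem 1 are also easy to recognize. The theorem therefore still holds if instances must supply membership and separation programs along with the adversary.

**Proposition 5 (Membership and Separation).** *For the sets $\mathcal S_X$ of Theorem 1, one can decide in polynomial time whether a rational matrix lies in $\mathcal S_X$, and find a separating inequality if it does not.*

Finally, withholding a single corner gives a lower bound that needs no complexity assumption.

**Proposition 6 (Black-Box Adversaries).** *Suppose a randomized algorithm for the two-reviewer venue with $n$ papers accesses the convex uncertainty set only through at most $T$ adversary calls, and then outputs a valid assignment. There is an instance with $\mathrm{OPT}=1/n$ on which its output has positive worst-case welfare with probability at most $(T+1)/2^{n-1}$.*

## 5 Conclusion

An efficient adversary may need to check only one certificate, while a venue seeking a robust assignment must find one. For convex sets specified by their adversaries, this observation and a parity bit prove that RAU is NP-hard. Like the original theorem, our results concern general convex sets. They do not settle the complexity of RAU for the axis-aligned ellipsoids constructed in [5].

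## References

1. G. Angulo, S. Ahmed, S. S. Dey, V. Kaibel. Forbidden vertices. *Mathematics of Operations Research* 40, 2015. Numbering follows arXiv:1309.2545.
2. C. Buchheim, J. Kurtz. Robust combinatorial optimization under convex and discrete cost uncertainty. *EURO Journal on Computational Optimization* 6, 2018.
3. R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017. arXiv:1707.01047.
4. S. A. Cook. The complexity of theorem-proving procedures. *STOC*, 1971.
5. C. Cousins, J. Payan, Y. Zick. Into the unknown: Assigning reviewers to papers with uncertain affinities. *SAGT*, 2023. Numbering follows arXiv:2301.10816.
6. E. M. Deltl, T. Fluschnik, R. Bredereck. Algorithmics of egalitarian versus equitable sequences of committees. *IJCAI*, 2023.
7. E. Elkind, T. Y. Neoh, N. Teh. Temporal elections: Welfare, strategyproofness, and proportionality. *ECAI*, 2024. Numbering follows arXiv:2408.13637.
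8. N. Garg, T. Kavitha, A. Kumar, K. Mehlhorn, J. Mestre. Assigning papers to referees. *Algorithmica* 58, 2010.
9. P. Kouvelis, G. Yu. *Robust Discrete Optimization and Its Applications*. Kluwer, 1997.
10. A. Krause, H. B. McMahan, C. Guestrin, A. Gupta. Robust submodular observation selection. *Journal of Machine Learning Research* 9, 2008.
11. J. Lee. Cropped cubes. *Journal of Combinatorial Optimization* 7, 2003.
12. L. A. Levin. Universal sequential search problems. *Problems of Information Transmission* 9, 1973.
13. R. A. Silverman, M. Balser. Coding for constant-data-rate systems. *Transactions of the IRE Professional Group on Information Theory* 4, 1954.
14. I. Stelmakh, N. B. Shah, A. Singh. PeerReview4All: Fair and accurate reviewer assignment in peer review. *Journal of Machine Learning Research* 22, 2021.

## Appendix A: Proofs for Section 4

*Proof of Corollary 3.* The output of such an algorithm has positive worst-case welfare exactly when $\mathrm{OPT}>0$. One adversary call tests this, and so decides an NP-hard problem in polynomial time. ∎

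*Proof of Proposition 4.* Start from a two-reviewer instance with set $\mathcal S$ and value $\mathrm{OPT}$. Replace the reviewers by $k+1$ new ones for each paper $p$: two named $(p,0)$ and $(p,1)$, and $k-1$ helpers. Extend each $S\in\mathcal S$ to a matrix $S'$ in which paper $p$ has affinity $S_{p,r}$ for $(p,r)$, affinity $1$ for its own helpers, and affinity $0$ for everyone else.

The map $S\mapsto S'$ is affine, so it preserves convex hulls. An adversary for the new set applies the old adversary to the entries $A_{p,(p,r)}$ and extends the answer.

For any $x$, giving each paper $p$ its helpers and the reviewer $(p,x_p)$ is valid. This assignment has welfare $k-1+\mathrm W(A^x,S)$ under $S'$.

Conversely, take any valid assignment. If paper $p$ receives $(p,0)$ or $(p,1)$, choose $x_p$ so that it receives $(p,x_p)$. Its other $k-1$ reviewers contribute at most $1$ each. If it receives neither, its total affinity is at most $k-1$, and we put $x_p=0$. The assignment thus has welfare at most $k-1+\mathrm W(A^x,S)$ under every $S'$. The new optimum is therefore $k-1+\mathrm{OPT}$. ∎

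*Proof of Proposition 5.* First check that the matrix $S$ is nonnegative and that each row sums to $1$. These conditions hold throughout $\mathcal S_X$, so a failure gives a separating inequality. Otherwise identify $S$ with $t=(S_{p,0})_p\in[0,1]^n$, which identifies $S^y$ with $y$.

We use the description of cropped cubes ([11]; see [1, Corollary 8]): if no two members of $X\subseteq\{0,1\}^n$ are adjacent, then

$$
\operatorname{conv}(\{0,1\}^n\setminus X)=\{t\in[0,1]^n:\|t-x\|_1\ge1\text{ for all }x\in X\}.
$$

Each of these constraints is linear on the cube. Distinct even strings are at distance at least $2$, so only an even string nearest to $t$ can give a violated constraint, and then it is the unique nearest one. As in (2), we find a nearest even string $x$ by rounding $t$ and, if the parity is odd, flipping a bit with smallest $|2t_p-1|$. Then $S\notin\mathcal S_X$ exactly when $x\in X$ and $\|t-x\|_1<1$, in which case this constraint separates. ∎

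*Proof of Proposition 6.* We use the standard argument for unstructured search. Choose $z$ uniformly from the $2^{n-1}$ even strings, and take $\mathcal S_{\{z\}}$ with the adversary of Theorem 1. By (1), $\mathrm{OPT}=1/n$ and only $A^z$ has positive worst-case welfare.

Fix the algorithm's random choices and run it on $\mathcal S_\emptyset$, where the adversary always returns $S^x$ for the rounded query $x$. Record these at most $T$ rounded queries and the output string. If $z$ is not among them, the run on $\mathcal S_{\{z\}}$ is identical and does not output $A^z$. The success probability, averaged over $z$ and the random choices, is therefore at most $(T+1)/2^{n-1}$. Some fixed $z$ satisfies the same bound. ∎
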